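# Purifying Sample-Dependent Priors on Dependent Data: A Phase Transition at the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds allow the prior to depend on the sample if it has small max-divergence sensitivity, that is, if it is purely differentially private. We ask for which laws of the sample the weaker $(\epsilon,\delta)$ condition describes essentially the same priors. For Ising and hard-core models on bounded-degree graphs, the answer changes at the uniqueness threshold of the regular tree.

Below the threshold, for $\epsilon\le1$, every $(\epsilon,\delta)$-private family on $m$ points is within average total variation distance $1/m+m^{O(1)}\delta$ of a purely private family, which may depend on the model. Its parameter is $O(\epsilon\log m)$ for Ising models and $O(\epsilon\log^2m)$ for hard-core models. Above the threshold, on suitable graphs and for large $\epsilon m$, some $(\epsilon,e^{-\Omega(\epsilon m)})$-private family is far from every pure family whose parameter is below a fixed constant.

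The positive results follow from a general theorem for dependent samples over finite spaces. That theorem also applies to Markov chains with mixing time $\tau$, provided $\log(1/\delta)$ exceeds a constant multiple of $(1+\epsilon\tau)\log m$.

## 1 Introduction

A PAC-Bayes bound charges a posterior for its relative entropy from a prior, so one would like to choose the prior after seeing the sample. Dziugaite and Roy [2018] and Awasthi, Kale, Karp and Mohri [2020] showed that this is possible when the choice is purely differentially private. Most practical mechanisms, however, are only $(\epsilon,\delta)$-private.

For a single pair of distributions the difference is minor, because a perturbation of size $\delta$ removes it [Dwork and Roth, 2014, Lemma 3.17]. Awasthi et al. [2020, Lemma 9] perturb the joint law of the sample and the hypothesis in this way while keeping the law of the sample fixed. This suggests a stronger question.

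> Given the law of the sample, can one perturbation make the whole family of priors purely private, with about the same $\epsilon$?

If so, the possibility and impossibility results for pure privacy under that law carry over to approximate privacy. Some restriction on the law is necessary: on a random codeword, an approximately private mechanism can reveal far more than a pure one [De, 2012]. We determine how much dependence can be tolerated in three standard models.

**Our results.** Let $m$ be the sample size and let $\epsilon\le1$.

- **Spin systems (Theorem 5).** Consider Ising or hard-core models of maximum degree $\Delta\ge3$. Strictly below the tree uniqueness threshold, purification multiplies $\epsilon$ by $O(\log m)$ or $O(\log^2m)$, respectively, provided $\delta\le m^{-C}$. Strictly above it, on suitable graphs, the factor can be $\Omega(m/\log^2m)$ even when $\delta$ is smaller than every inverse polynomial.
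- **Markov chains (Theorem 4).** For mixing time $\tau$, the factor is $O(\log(2\tau\log 2m))$ on every finite state space, provided $\log(1/\delta)\ge C(1+\epsilon\tau)\log m$. For $2\le\tau\le\sqrt m$, this condition is necessary up to the value of $C$ for any bound independent of the state space.
- **General dependence (Theorems 1–3).** The positive results follow from one criterion on sequential samplers. It holds whenever influences between coordinates are summable, even if their sum exceeds one. It also extends fixed-prior PAC-Bayes bounds to priors selected by an $(\epsilon,\delta)$-private mechanism.

The pure families are private on all inputs, but they approximate the original family only on average. They may depend on the law of the sample, and we make no claim about efficient computation.

**Related work.** Rogers et al. [2016] bound the max-information of approximately private mechanisms on independent samples. Awasthi et al. [2020, Theorem 6] use that result, with $\delta$ exponentially small in $m$, and Lampert et al. [2026] derive max-information bounds for priors trained by private stochastic gradient descent. Kontorovich et al. [2022] study generalization from privacy on correlated data. These works bound consequences of privacy and do not construct a pure mechanism.

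Conversions to pure privacy are known for randomizers of a single record [Bun et al., 2018] and when $\delta$ is small in terms of the dimension or size of the output space [Lin et al., 2025]. Our positive results do not depend on the size of the input or output space. The threshold in Theorem 5 is the one at which approximate counting becomes hard [Weitz, 2006; Sly, 2010; Sly and Sun, 2014], and our negative result uses the gadgets from that work. Other borrowed ideas are credited where they are used.

Section 2 fixes notation. Section 3 gives the general theorem, Section 4 applies it to weakly dependent samples, and Section 5 establishes the phase transition. Proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal Z$ and $\mathcal H$ be finite sets, $m\ge2$ and $\epsilon\in(0,1]$. Let $\mu$ be the law of the sample $S=(z_1,\dots,z_m)\in\mathcal Z^m$, and let $d$ denote Hamming distance.

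A family $P=(P_S)_{S\in\mathcal Z^m}$ of distributions on $\mathcal H$ is *$(\epsilon,\delta)$-private* if
$$\sum_h\big(P_S(h)-e^\epsilon P_{S'}(h)\big)_+\le\delta\qquad\text{whenever }d(S,S')=1.$$
It is *$\epsilon'$-pure* if it is $(\epsilon',0)$-private, where $\epsilon'$ may exceed one. This is the $\mathsf D_\infty$ sensitivity condition of Awasthi et al. [2020]. Iterating the definition gives
$$\sum_h\big(P_S(h)-e^{k\epsilon}P_{S'}(h)\big)_+\le ke^{k\epsilon}\delta\qquad\text{whenever }d(S,S')\le k.\tag{1}$$
We compare families by
$$\operatorname{dist}_\mu(P,\widetilde P)=\mathbb E_{S\sim\mu}\|P_S-\widetilde P_S\|_{\rm TV}.$$

For distributions $p,q$ on $\mathcal Z$, let $1-\rho(p,q)$ be the largest $s\in[0,1]$ such that $p\ge sq$ and $q\ge sp$. Then $\|p-q\|_{\rm TV}\le\rho(p,q)\le1$, and
$$1-\rho(p,r)\ge(1-\rho(p,q))(1-\rho(q,r)).\tag{2}$$
In particular, $\rho$ satisfies the triangle inequality. We write $\mu_i(\cdot\mid x_\Lambda)$ for the conditional law of $z_i$ given that $S$ agrees with $x$ on $\Lambda$.

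We use a standard form of correlated sampling; see Angel and Spinka [2019]. A *seed* is a collection $(E_z)_{z\in\mathcal Z}$ of independent standard exponential variables. Its *output under $p$* is $\arg\min_zE_z/p(z)$, which has law $p$.

**Lemma 1.** *The outputs of one seed under $p$ and $q$ agree with probability at least $(1-\|p-q\|_{\rm TV})^2$. If $p(z),q(z)>0$, the law of the seed given output $z$ under $p$ and its law given output $z$ under $q$ are within total variation distance $2\rho(p,q)$.*

## 3 General dependent samples

Let $\pi$ be an order on $[m]$. For $x\in\operatorname{supp}\mu$, let $p_i^\pi(x)$ be the conditional law of $z_i$ given the coordinates of $x$ that precede $i$.

Given independent seeds $U=(U_1,\dots,U_m)$, generate the coordinates in the order $\pi$, taking $x_i$ to be the output of $U_i$ under $p_i^\pi(x)$. Call the result $\Phi^\pi(U)$. It has law $\mu$ for every $\pi$. Let $U^{(i)}$ be $U$ with its $i$th seed resampled.

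**Definition 1.** A *$(\kappa,w)$-sampler* for $\mu$ is a random order $\pi$, independent of the seeds, together with integer weights $1\le w_i^\pi\le w$, such that
$$\sum_i\mathbb P\big[d(\Phi^\pi(U),\Phi^\pi(U^{(i)}))>w_i^\pi\big]\le\frac1{6m^3},\tag{F}$$
and, for all $x,y\in\operatorname{supp}\mu$,
$$\mathbb E_\pi\sum_iw_i^\pi\Big[\mathbf 1_{x_i\ne y_i}+2\rho\big(p_i^\pi(x),p_i^\pi(y)\big)\Big]\le\kappa\,d(x,y).\tag{B}$$

The forward condition (F) says that one seed rarely affects many points. The backward condition (B) says that nearby samples can be explained by nearby seeds, on average. Truncating the weights at $m$ preserves both conditions, so we always assume $w\le m$.

**Theorem 1.** *Suppose $\mu$ has a $(\kappa,w)$-sampler. Then for every $(\epsilon,\delta)$-private family $P$ there is a $4\kappa\epsilon$-pure family $\widetilde P$ with*
$$\operatorname{dist}_\mu(P,\widetilde P)\le\frac1m+6m^4e^{\epsilon w}\delta.$$

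The proof first repairs the family as a function of the seeds, using the next lemma. The lemma is a multiplicative version of the coordinate-by-coordinate repair used in Lipschitz testing [Jha and Raskhodnikova, 2013; Dixit et al., 2013].

**Lemma 2.** *Let $U_1,\dots,U_m$ be independent and finite-valued, let $F\ge0$ be a function on the product of their supports, and let $r_i\ge1$. There is a function $G\ge0$ such that $\mathbb EG=\mathbb EF$, $G(u)\le r_i^2G(u')$ whenever $u,u'$ differ only in coordinate $i$, and*
$$\mathbb E(F-G)_+=\mathbb E(G-F)_+\le\sum_i\mathbb E\big(F(U)-r_iF(U^{(i)})\big)_+.$$

We must then return from seeds to samples. Pure privacy is a pointwise requirement, whereas (B) controls only an expectation. We therefore take a conditional *geometric* mean over both the seeds and the order. Its logarithm is an expectation, so (B) is enough.

The repair also yields a learning guarantee for the original family.

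**Theorem 2.** *In the setting of Theorem 1, let*
$$v=\epsilon^2\max_\pi\sum_i(w_i^\pi)^2,\qquad V=\frac1{6m^3}+m^2e^{\epsilon w}\delta.$$
*If $B_h\subseteq\mathcal Z^m$ and $\mu(B_h)\le\nu_0$ for every $h$, then*
$$\mathbb P_{S\sim\mu,\,h\sim P_S}[S\in B_h]\le e^v\sqrt{\nu_0}+V.$$

Suppose each $h$ indexes a prior, and some PAC-Bayes inequality is valid under $\mu$ for every fixed prior, with confidence term $\log(1/\nu)$. Apply Theorem 2 to its failure sets with $\nu_0=\nu^2e^{-2v}$. The inequality then holds for the selected prior with probability at least $1-\nu-V$ and confidence term $2v+2\log(1/\nu)$. Using this bound does not require constructing $\widetilde P$.

## 4 Weakly dependent samples

### 4.1 Bounded influence

For $\mu$ of full support, define the influence of $j$ on $i\ne j$ by
$$c_{ij}=\max\rho\big(\mu_i(\cdot\mid x_\Lambda),\mu_i(\cdot\mid y_\Lambda)\big).$$
The maximum is over all $\Lambda$ with $j\in\Lambda\subseteq[m]\setminus\{i\}$ and all $x,y$ that differ only at $j$. A *Markov field* on a graph is a distribution proportional to a product of nonnegative vertex and edge factors.

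**Theorem 3.** *Let $P$ be $(\epsilon,\delta)$-private.*

*(a) Suppose $\mu$ has full support and $\sum_{i\ne j}c_{ij}\le\eta$ for every $j$. Then some $(C\epsilon\log m)$-pure family is within $\operatorname{dist}_\mu$ at most $1/m+m^C\delta$ of $P$, where $C=C(\eta)$.*

*(b) Suppose $\mu$ is a Markov field on a graph of maximum degree at most $\Delta$, and that*
$$\sum_{i\notin\Lambda}\rho\big(\mu_i(\cdot\mid x_\Lambda),\mu_i(\cdot\mid y_\Lambda)\big)\le\eta\,d(x_\Lambda,y_\Lambda)\tag{3}$$
*for all $\Lambda$ and all $x,y\in\operatorname{supp}\mu$. If $\epsilon\le1/\log m$, then some $(C\epsilon\log^2m)$-pure family is within $\operatorname{dist}_\mu$ at most $1/m+m^C\delta$ of $P$, where $C=C(\eta,\Delta)$.*

The constant $\eta$ need not be less than one. In a random order, a disagreement can spread only to later coordinates, and this limits its growth for every fixed $\eta$. Condition (3) is a form of the total-influence bound used in the theory of spectral independence [Anari et al., 2020; Chen et al., 2020].

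The samplers constructed in the proof give $v=O(\epsilon^2m\log^2m)$ in case (a) and $v=O(\epsilon^2m\log^4m)$ in case (b).

### 4.2 Markov chains

Let $z_1,\dots,z_m$ be a Markov chain, not necessarily stationary or homogeneous. It has *mixing time at most $\tau$*, for a positive integer $\tau$, if for every $t\le m-\tau$ the laws of $z_{t+\tau}$ given any two possible values of $z_t$ are within total variation distance $1/2$.

**Theorem 4.** *(a) There is an absolute constant $C$ with the following property. If $\mu$ is a Markov chain with mixing time at most $\tau$, then every $(\epsilon,\delta)$-private family is within $\operatorname{dist}_\mu$ at most*
$$1/m+m^{C(1+\epsilon\tau)}\delta$$
*of a $C\epsilon\log(2\tau\log2m)$-pure family.*

*(b) Let $m$ be sufficiently large, $2\le\tau\le\sqrt m$, and $\delta\ge\min\{1/m,\,2m^{-\epsilon\tau/16}\}$. For every $\epsilon'<\infty$, there are a finite-state chain $\mu$ with mixing time at most $\tau$ and an $(\epsilon,\delta)$-private family at $\operatorname{dist}_\mu$ at least $1/3$ from every $\epsilon'$-pure family.*

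Thus the mixing time governs how small $\delta$ must be, but it enters the pure parameter only logarithmically. The sampler in part (a) gives $v=O(\epsilon^2m\tau\log m)$.

## 5 The phase transition

An *Ising model* on a graph with vertex set $[m]$ and edge set $E$ is a law
$$\mu(x)\propto\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_ib_ix_i\Big),\qquad x\in\{\pm1\}^m.$$
Let $\mathcal I(\Delta,\beta)$ be the class of these models with maximum degree at most $\Delta$, couplings $|J_{ij}|\le\beta$, and arbitrary real fields.

The *hard-core model* with fugacity $\lambda>0$ gives each independent set $x\in\{0,1\}^m$ probability proportional to $\lambda^{|x|}$. Let $\mathcal C(\Delta,\lambda)$ be the class of these models with maximum degree at most $\Delta$.

The uniqueness thresholds of the $\Delta$-regular tree are
$$\beta_c=\operatorname{artanh}\frac1{\Delta-1},\qquad\lambda_c=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}.$$

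**Theorem 5.** *Fix $\Delta\ge3$. The constants $C,c>0$ below depend only on $\Delta$ and on $\beta$ or $\lambda$.*

*(a) Let $\mu\in\mathcal I(\Delta,\beta)$ with $\beta<\beta_c$, or $\mu\in\mathcal C(\Delta,\lambda)$ with $\lambda<\lambda_c$. Every $(\epsilon,\delta)$-private family is within $\operatorname{dist}_\mu$ at most $1/m+m^C\delta$ of a pure family. The pure parameter is $C\epsilon\log m$ in the Ising case and $C\epsilon\log^2m$ in the hard-core case.*

*(b) Let $\beta>\beta_c$ or $\lambda>\lambda_c$. For every sufficiently large $m$, the corresponding class contains a model $\mu$ on $m$ vertices with the following property. For every $\epsilon\in(0,1]$, there is an $(\epsilon,e^{-c\epsilon m})$-private family $P$ such that*
$$\operatorname{dist}_\mu(P,\widetilde P)\ge1-3e^{-c\epsilon m}$$
*for every $c$-pure family $\widetilde P$.*

For example, take $\epsilon=(\log^2m)/m$ and $\delta=e^{-c\log^2m}$. Below the threshold, a pure parameter $\operatorname{polylog}(m)/m$ always suffices. Above it, a constant can be necessary.

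The learning guarantee undergoes the same transition. The construction in part (b) has sets $B_h$ with $\mu(B_h)\le e^{-cm}$ and $\mathbb P[S\in B_h]\ge1-2e^{-c\epsilon m}$. When $\epsilon m\to\infty$, an inequality of the form in Theorem 2 with $V\le1/2$ therefore requires $v=\Omega(m)$. Below the threshold, $v=\epsilon^2m\operatorname{polylog}(m)$ suffices.

## 6 Conclusion

For Ising and hard-core data of bounded degree, the uniqueness threshold decides whether approximately private priors can always be approximated, on average, by pure ones with nearly the same sensitivity. We have not treated the critical point. We also do not know whether the logarithmic losses in the pure parameter are necessary.

## A Proofs of results in Sections 2 and 3

### A.1 Proof of Theorem 1

A seed matters only through its outputs under the finitely many conditional laws of $\mu$. We identify it with this table of outputs, so that it is finite-valued. Let $\bar P(h)=\mathbb E_{S\sim\mu}P_S(h)$, and discard every $h$ with $\bar P(h)=0$.

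**Repair on the seeds.** For each $\pi$ and $h$, apply Lemma 2 to
$$F_h^\pi(U)=P_{\Phi^\pi(U)}(h),\qquad r_i=e^{\epsilon w_i^\pi},$$
and call the result $G_h^\pi$. By (1) and (F),
$$\sum_h\mathbb E(F_h^\pi-G_h^\pi)_+=\sum_h\mathbb E(G_h^\pi-F_h^\pi)_+\le V,\tag{4}$$
where the expectation includes $\pi$, and $V$ is as in Theorem 2.

For each $\pi$, the function $G_h^\pi$ has mean $\bar P(h)$. Changing seed $i$ changes it by a factor of at most $e^{2\epsilon w_i^\pi}$. With $R=2\epsilon mw$, it follows that
$$e^{-R}\bar P(h)\le G_h^\pi\le e^R\bar P(h).\tag{5}$$

**Return to the sample.** For $x\in\operatorname{supp}\mu$, let $\mathbb E_x$ denote expectation over $(\pi,U)$ given $\Phi^\pi(U)=x$. Define
$$g_x(h)=\exp\mathbb E_x\log G_h^\pi(U).$$

Every order generates $\mu$, so this conditioning does not change the law of $\pi$. Given $\pi$ and $x$, the seeds are independent, and $U_i$ is conditioned to output $x_i$ under $p_i^\pi(x)$.

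For two samples $x,y$ in the support, use the same order and couple the seeds coordinate by coordinate. By Lemma 1, the $i$th seeds can be made to differ with probability at most
$$\mathbf 1_{x_i\ne y_i}+2\rho\big(p_i^\pi(x),p_i^\pi(y)\big).$$
Condition (B) now gives
$$|\log g_x(h)-\log g_y(h)|\le2\kappa\epsilon\,d(x,y).\tag{6}$$

**Accuracy of the geometric mean.** Fix $x$ and $h$, and write $p=P_x(h)$, $g=g_x(h)$ and $G=G_h^\pi(U)$. Jensen's inequality gives
$$(g-p)_+\le\mathbb E_x(G-p)_+.$$

For the other direction, assume $p>0$ and put $p'=\min\{p,e^R\bar P(h)\}$. For $s\ge0$ we have $s\le(1+s)(1-e^{-s})$. By (5), $\log(p'/G)\le2R$, so
$$\big(\log(p'/G)\big)_+\le(1+2R)(1-G/p')_+.$$
Taking expectations and using $e^{-t}\ge1-t$ gives
$$g\ge p'-(1+2R)\,\mathbb E_x(p'-G)_+.$$
The upper bound in (5) implies $(p-G)_+=(p-p')+(p'-G)_+$. Hence
$$(p-g)_+\le(1+2R)\,\mathbb E_x(p-G)_+.$$
Summing over $h$, averaging over $x$, and applying (4), we obtain
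$$\mathbb E_{x\sim\mu}\|P_x-g_x\|_1\le(2+2R)V\le6m^2V.\tag{7}$$

**Extension and normalization.** As in Borgs et al. [2018], extend $g$ to all samples by
$$g_S(h)=\min_{x\in\operatorname{supp}\mu}e^{2\kappa\epsilon\,d(S,x)}g_x(h).$$
By (6), this leaves $g$ unchanged on the support, and the extension satisfies (6) everywhere.

Set $\widetilde P_S=g_S/\|g_S\|_1$. Between neighboring samples, the numerator and the denominator each change by a factor of at most $e^{2\kappa\epsilon}$. Thus $\widetilde P$ is $4\kappa\epsilon$-pure. Finally,
$$\|\widetilde P_x-g_x\|_1=\big|1-\|g_x\|_1\big|\le\|P_x-g_x\|_1,$$
so $\|P_x-\widetilde P_x\|_{\rm TV}\le\|P_x-g_x\|_1$. The theorem follows from (7). ∎

### A.2 Proof of Theorem 2

Fix $\pi$ and $h$, and write $G=G_h^\pi$. The function $\log G$ has bounded differences $2\epsilon w_i^\pi$, and $\mathbb E\log G\le\log\bar P(h)$. The moment generating function form of McDiarmid's inequality gives
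$$\mathbb EG^2\le\bar P(h)^2e^{2v}.$$
By Cauchy–Schwarz,
$$\mathbb E\big[G\,\mathbf 1_{\Phi^\pi(U)\in B_h}\big]\le\bar P(h)e^v\sqrt{\nu_0}.$$
Sum over $h$, average over $\pi$, and apply (4). ∎

### A.3 Proof of Lemma 1

Let $t=\|p-q\|_{\rm TV}$, and suppose $p(z),q(z)>0$. Integrating over $E_z$ shows that both outputs equal $z$ with probability
$$\Big(\sum_y\max\Big\{\frac{p(y)}{p(z)},\frac{q(y)}{q(z)}\Big\}\Big)^{-1}\ge\frac{\min\{p(z),q(z)\}}{1+t}\ge(1-t)\min\{p(z),q(z)\}.$$
Summing over $z$ proves the first claim.

Conditioning a law on events $A$ and $B$ produces two laws at total variation distance
$$1-\frac{\mathbb P(A\cap B)}{\max\{\mathbb P(A),\mathbb P(B)\}}.$$
Here this is at most $1-(1-t)(1-\rho(p,q))\le2\rho(p,q)$. ∎

### A.4 Proof of Lemma 2

**One coordinate.** Fix $r\ge1$. For $f\ge0$, let $a(f)$ be the least nonnegative zero of
$$a\mapsto\mathbb E(a-f)_+-\mathbb E(f-r^2a)_+.$$
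This expression is continuous and nondecreasing in $a$, nonpositive at zero, unbounded above, and nonincreasing in $f$. Hence $a(f)$ exists and is monotone in $f$.

Let $Tf$ be $f$ truncated to the interval $[a(f),r^2a(f)]$. The map $T$ is monotone and positively homogeneous, and it preserves the mean. Following Crandall and Tartar [1980], for every $s>0$ and $g\ge0$,
$$\mathbb E(Tf-sTg)_+\le\mathbb E\big[T(f\vee sg)-T(sg)\big]=\mathbb E(f-sg)_+.\tag{8}$$

Write $a=a(f)$ and $b=ra$. The mass moved by $T$ is
$$c=\mathbb E(f-Tf)_+=\mathbb E(f-rb)_+=\mathbb E(a-f)_+.$$
For $y\ge b\ge y'$, checking which terms on the right are positive gives
$$(y-ry')_+\ge(y-rb)_++(b-ry')_+.$$
If $f'$ is an independent copy of $f$, it follows that
$$\mathbb E(f-rf')_+\ge c\,\mathbb P(f\le b)+rc\,\mathbb P(f\ge b)\ge c.\tag{9}$$

**All coordinates.** For $i=1,\dots,m$, apply $T$ with $r=r_i$ along every line in direction $i$. By (8), step $i$ does not increase
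$$\mathbb E\big(F(U)-sF(U^{(j)})\big)_+$$
for any $j\ne i$ and $s>0$, where $F$ denotes the current function.

Taking $s=r_j^2$ shows that directions already repaired stay repaired. Taking $s=r_j$ and using (9) shows that step $j$ moves no more mass than the $j$th term in the statement. Summing over the steps proves the lemma. ∎

## B Proofs of results in Section 4

### B.1 Proof of Theorem 3(a)

Order the coordinates by independent uniform times $t_i\in[0,1]$. Give every coordinate the weight
$$w=\min\big\{m,\lceil e^{4\eta}\log(6em^4)\rceil\big\}.$$
The triangle inequality for $\rho$ gives (B) with $\kappa=(1+2\eta)w$.

To prove (F), resample the seed of a coordinate $o$, and let $D$ be the set of coordinates that change. Put $a_{ij}=1-(1-c_{ij})^2\le2c_{ij}$. By Lemma 1 and (2), given the times and the earlier outputs, a coordinate $i\ne o$ joins $D$ with probability at most
$$1-\prod_{j\in D:\,t_j<t_i}(1-a_{ij}).$$

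Open each directed edge $j\to i$ independently with probability $a_{ij}$. Let $D'$ consist of $o$ and all coordinates reachable from it by open paths with increasing times. Given the times and the earlier members of $D'$, the displayed formula with $D'$ in place of $D$ is exactly the probability that $i$ joins $D'$. We can therefore couple the two sets, in time order, so that $D\subseteq D'$. Increasing paths are used in a similar way by Nguyen and Onak [2008].

Explore $D'$ as follows. Initially, reveal $t_o$ and declare $o$ pending. Repeatedly process the pending coordinate $j$ with the least time: reveal its open edges to unrevealed coordinates, reveal the times of their endpoints, and declare pending those whose time exceeds $t_j$.

The processing times increase. A previously revealed coordinate with time greater than $t_j$ has therefore already been included, so the exploration finds all of $D'$. The unrevealed times remain independent and uniform.

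Let $s=e^{-4\eta}$ and $\psi(t)=e^{-4\eta t}$, and consider
$$\exp\Big(s\cdot\#\{\text{processed coordinates}\}+\sum_{j\text{ pending}}\psi(t_j)\Big).$$
We have $e^\psi-1\le2\psi$ and $\sum_ia_{ij}\le2\eta$. Processing $j$ therefore multiplies this quantity, in conditional expectation, by at most
$$\exp\Big(s-\psi(t_j)+4\eta\int_{t_j}^1\psi(t)\,dt\Big)=1.$$
Its initial value is at most $e$, so $\mathbb Ee^{s|D'|}\le e$. Markov's inequality gives $\mathbb P(|D|>w)\le1/(6m^4)$, which proves (F). Since $e^{\epsilon w}\le m^{C(\eta)}$, Theorem 1 applies. ∎

### B.2 Proof of Theorem 3(b)

Use the same random times. Assume $\Delta\ge1$, and put $\theta=1/(2e\Delta)$. Call a coordinate *late* if its time exceeds $1-\theta$, and *early* otherwise.

As in the shattering argument of Chen et al. [2021], the late coordinates form small components. At most $(e\Delta)^k$ connected sets of size $k$ contain a given vertex. Hence some late component has size at least $k$ with probability at most $m2^{-k}$. By the Markov property, the conditional law used at a late coordinate depends only on values in its late component and on the boundary of that component.

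**Forward condition.** Resample the seed at $o$, condition on $t_o$, and count $o$ as a disagreement from the start. Before time $1-\theta$, each other unprocessed coordinate arrives at rate $1/(1-t)\le1/\theta$.

By Lemma 1 and (3), when there are $n$ disagreements, a new one appears at rate at most $2\eta n/\theta$. The number of early disagreements is thus dominated by a Yule process at time one, which is geometric with mean $e^{2\eta/\theta}$.

Choose $k=\lceil C\log m\rceil$ with $C$ large. Except with probability $1/(6m^4)$, there are at most $k$ early disagreements and every late component has at most $k$ vertices. A late component changes only if it contains $o$ or borders an early disagreement. Thus (F) holds with all weights equal to
$$w=\min\{m,\;k+(\Delta k+1)k\}=O(\log^2m).$$

**Backward condition.** Fix $x,y$ in the support. Integrating the arrival rates and using (3), the early coordinates contribute at most $(\eta/\theta)\,d(x,y)$ to
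$$\mathbb E_\pi\sum_i\rho\big(p_i^\pi(x),p_i^\pi(y)\big).$$

A late coordinate $i$ contributes at most one. It contributes only if some $j\ne i$ with $x_j\ne y_j$ is joined to it by a path whose vertices other than $j$ are late. For each $j$, the expected number of such paths is at most $\sum_{\ell\ge1}(\Delta\theta)^\ell\le1$.

Hence (B) holds with $\kappa=(3+2\eta/\theta)w$. For $\epsilon\le1/\log m$ we have $e^{\epsilon w}\le m^C$, and Theorem 1 applies. ∎

### B.3 Proof of Theorem 4

**Part (a).** Let $L$ be the least power of two that is at least $\tau\lceil\log_2(12m^4)\rceil$. Draw $s$ uniformly from $\{0,\dots,L-1\}$. The *level* $\ell_i$ of coordinate $i$ is the largest power of two, at most $L$, that divides $i+s$. Order the coordinates by decreasing level, breaking ties from left to right, and set $w_i=\min\{2\ell_i,m\}$.

By the Markov property, $p_i^\pi(x)$ depends only on the values at the *parents* of $i$. These are $i\pm\ell_i$ if $\ell_i<L$, and $i-L$ if $\ell_i=L$, omitting indices outside $[m]$.

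If $\ell_i<L$, no coordinate outside the open interval $(i-\ell_i,i+\ell_i)$ has a parent inside it. Resampling seed $i$ therefore changes only this interval. If $\ell_i=L$, the same holds unless coordinate $i+L$ changes. By submultiplicativity of the total variation contraction coefficient and Lemma 1, that has probability at most
$$2\cdot2^{-\lfloor L/\tau\rfloor}\le\frac1{6m^4}.$$
This proves (F).

A coordinate $j$ has at most two children of each level below $\ell_j$, and at most one further child if $\ell_j=L$. The levels of its children thus sum to at most $3\ell_j$. Since $\rho\le1$, the sum in (B) is at most
$$\sum_{j:\,x_j\ne y_j}(2\ell_j+12\ell_j).$$
Averaging over $s$ gives $\mathbb E\ell_j=1+\frac12\log_2L$. Hence (B) holds with $\kappa=7\log_2(4L)$. Since $w\le2L=O(\tau\log m)$, Theorem 1 proves part (a).

For the bound on $v$, note that at most $2m/\ell$ coordinates have level $\ell\le m$, and at most one has level greater than $m$. Thus $\sum_iw_i^2\le17mL$.

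**Part (b).** Start the chain uniformly on $\mathcal Z$. At each step, draw a fresh uniform value with probability $1/\tau$, and otherwise keep the current value. This chain has mixing time at most $\tau$.

Let outputs be subsets of $\mathcal Z$. Call an output *successful* if it is nonempty and all its elements occur in $S$. A fixed output is successful with probability at most $m/|\mathcal Z|$. Every $\epsilon'$-pure family satisfies $\widetilde P_S\le e^{\epsilon'm}\widetilde P_{S_0}$ for a fixed $S_0$. It therefore succeeds with probability at most $e^{\epsilon'm}m/|\mathcal Z|$, which is below $1/20$ when $\mathcal Z$ is large enough.

Returning a uniformly chosen sample point is $(0,1/m)$-private and always succeeds. This handles $\delta\ge1/m$.

For the other case, let $k=1+\lceil\tau\log m/8\rceil$. Add independent Laplace noise of scale $2/\epsilon$ to the count of each value occurring in $S$, and return the values whose noisy count is at least $k$. This standard thresholded histogram is $(\epsilon,2e^{-\epsilon(k-1)/2})$-private [Bun et al., 2016], and
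$$2e^{-\epsilon(k-1)/2}\le2m^{-\epsilon\tau/16}.$$

A block of $k$ coordinates contains no refresh with probability
$$(1-1/\tau)^{k-1}\ge4^{-(k-1)/\tau}\ge\tfrac12m^{-1/5}.$$
For large $m$ there are at least $\sqrt m/\log m$ disjoint blocks, and these events are independent. So some value occurs at least $k$ times with probability $1-o(1)$. The histogram then succeeds with probability at least $1/2-o(1)$, which proves part (b). ∎

## C Proofs of results in Section 5

### C.1 Proof of Theorem 5(a)

**Ising models.** Put $t=\tanh\beta$. Let $\phi_i$ be half the conditional log-odds of an unconditioned spin $i$. We claim that reversing one conditioned spin $j$ changes $\phi_i$ by at most
$$2\beta\sum_{\gamma:\,i\to j}t^{|\gamma|-1},\tag{10}$$
where $\gamma$ ranges over self-avoiding paths and $|\gamma|$ is the number of edges.

We use the recursion of Weitz [2006]. Let $u_1,\dots,u_n$ be the neighbors of $i$. The odds at $i$ equal $e^{2b_i}$ times a ratio of partition functions on the graph without $i$. The numerator has additional fields $J_{iu_k}$, and the denominator has additional fields $-J_{iu_k}$. Changing these signs one at a time gives
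$$\phi_i=b_i+\sum_k\operatorname{artanh}\big(\tanh(J_{iu_k})\,\bar x_k\big).$$
Here $\bar x_k$ is the conditional mean of spin $u_k$ in an Ising model without $i$, whose fields do not depend on the conditioned values.

If $u_k=j$, the $k$th term changes by at most $2\beta$. If $u_k$ is another conditioned vertex, it does not change. Otherwise, the term is a $t$-Lipschitz function of the half log-odds at $u_k$. Induction on the number of vertices proves (10).

The logarithm of either spin probability is $2$-Lipschitz in $\phi_i$, so $c_{ij}$ is at most twice (10). Counting paths from $j$ gives
$$\sum_{i\ne j}c_{ij}\le4\beta\sum_{\ell\ge1}\Delta(\Delta-1)^{\ell-1}t^{\ell-1}=\frac{4\beta\Delta}{1-(\Delta-1)t}.$$
Theorem 3(a) applies.

**Hard-core models.** We use the following result of Chen et al. [2020]. For $\lambda<\lambda_c$, there is $\eta_0=\eta_0(\Delta,\lambda)$ such that, under any feasible conditioning and for any vertex $j$ that can still take both values,
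$$\sum_{i\ne j}\big|\mathbb P(z_i=1\mid z_j=1)-\mathbb P(z_i=1\mid z_j=0)\big|\le\eta_0.$$

Every nonzero conditional probability of a single spin is at least some $b=b(\Delta,\lambda)>0$. For these conditional laws, $\rho$ is therefore at most $1/b$ times the total variation distance.

Any two feasible assignments to $\Lambda$ are joined by a shortest Hamming path of feasible assignments: first delete occupied vertices, then add the new ones. Hence (3) holds with $\eta=\eta_0/b$, and Theorem 3(b) covers $\epsilon\le1/\log m$.

For larger $\epsilon$, flip each input bit independently with probability $1/m^2$ before applying $P$. This changes each output law by at most $1/m$ in total variation. The resulting family is pure with parameter $2\log m\le2\epsilon\log^2m$. ∎

### C.2 Proof of Theorem 5(b)

In the Ising case, take zero fields and all couplings equal to $-\beta$. In both models, the symmetric $2\times2$ matrix $M$ of edge weights then has negative determinant. We use two known results.

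**Gadgets** [Sly and Sun, 2014, Section 4; see also Sly, 2010]. *Above the threshold, there are distinct distributions $q_+,q_-$ of full support on the two spin values with the following property. For every $k$ and $\xi>0$, there are a graph of maximum degree at most $\Delta$, disjoint sets $W_+,W_-$ of $k$ vertices each of degree at most $\Delta-1$, and a function $Y$ from configurations to $\{\pm1\}$, such that for all $y$ and $\sigma$,*
$$\mathbb P\big[Y=y,\ z_{W_+\cup W_-}=\sigma\big]\in[e^{-\xi},e^\xi]\cdot\frac12\prod_{u\in W_+}q_y(\sigma_u)\prod_{u\in W_-}q_{-y}(\sigma_u).$$
We call $Y$ the *phase* and the vertices of $W_\pm$ the *terminals*.

**Expander codes** [Sipser and Spielman, 1996]. *There is $a>0$ such that, for all large even $N$, some $(N/2)\times N$ matrix $A$ over $\mathbb F_2$, with nine ones per column and eighteen per row, satisfies*
$$|Ax|\ge|x|\qquad\text{whenever }|x|\le aN.\tag{11}$$
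This is the unique-neighbor property of a random biregular bipartite graph.

We first show that the model can be made to concentrate on many well-separated sets.

**Lemma 3.** *Above the threshold, for all large $m$, there are a model $\mu$ on $m$ vertices, an integer $N=\Theta(m)$, and sets $B_1,B_2,\dots$ of configurations such that:*

- *different sets are at Hamming distance greater than $aN$;*
- *$\mu(B_h)\le2^{-N/4}$ for every $h$;*
- *$\mu(\bigcup_hB_h)\ge1-2^{-N}$.*

*Proof.* **An energy function for the code.** Represent $x\in\mathbb F_2^N$ by the signs $Y_i=(-1)^{x_i}$. Add four auxiliary signs for each row $r$ of $A$, making $3N$ signs in total, and put
$$\mathcal E_0(Y)=\sum_r\Big(\sum_{i:\,A_{ri}=1}Y_i-\sum_{l=1}^42^lY_{r,l}\Big)^2.$$

The second inner sum takes each value congruent to $2$ modulo $4$ in $[-30,30]$ exactly once. The first is congruent to $2$ modulo $4$ exactly when $(Ax)_r=0$. Thus a satisfied row has exactly one auxiliary assignment of energy zero, and a violated row has none. Every other assignment has energy at least one.

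Expand $\mathcal E_0=\text{const}+\sum_{u<v}n_{uv}Y_uY_v$. The coefficients are integers, and
$$C_0=1+\max_u\sum_{v\ne u}|n_{uv}|$$
is bounded independently of $N$.

To make all couplings nonnegative, introduce a partner sign $Y_u'$ for each $Y_u$. Replace each term with $n_{uv}<0$ by $|n_{uv}|Y_u'Y_v$, and add $C_0\sum_u(1+Y_uY_u')$. The resulting energy $\mathcal E$ equals $\mathcal E_0$ when $Y'=-Y$. In general,
$$\mathcal E(Y,Y')\ge\mathcal E_0(Y)+\#\{u:Y_u'=Y_u\}.\tag{12}$$
Up to a constant, $\mathcal E$ is a quadratic form in $6N$ signs with nonnegative integer coefficients and bounded weighted degree.

**Realizing the energy.** Use one copy of a gadget for each sign. A *link* between two gadgets consists of an edge between unused $W_+$ terminals and an edge between unused $W_-$ terminals. Links preserve the degree bound.

Under the product laws in the gadget statement, a link has mean weight
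$$(q_+^\top Mq_+)(q_-^\top Mq_-)\quad\text{for equal phases},\qquad(q_+^\top Mq_-)^2\quad\text{for opposite phases}.$$
Both quantities are positive, and the first minus the second is $\det(M)\det(q_+,q_-)^2<0$. The mean weight for phases $y,y'$ is therefore proportional to $e^{-b_0yy'}$, where $b_0>0$ does not depend on $k$ or $\xi$.

For an integer $K$ to be chosen, insert $K$ links for each unit of each coefficient of $\mathcal E$. This needs $k=O(K)$ terminals per gadget. The phases then have an unnormalized law within a factor $e^{6N\xi}$ of $e^{-Kb_0\mathcal E}$.

Let $X\in\mathbb F_2^N$ be the word encoded by the phases of the first $N$ gadgets, and let $\zeta=16e^{-Kb_0}$. There are at least $2^{N/2}$ codewords, and each has an extension of energy zero. Summing over partner and auxiliary signs, using (12), gives
$$\mathbb P[X=x]\le e^{12N\xi}(1+\zeta)^{4N}\,2^{-N/2}\,\zeta^{|Ax|}.$$

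Choose $\alpha\in(0,a/4)$ so that a Hamming ball of radius $2\alpha N$ has at most $2^{N/12}$ points. Next choose $K$ large and $\xi$ small, independently of $N$, so that $\zeta^\alpha\le1/4$ and
$$\mathbb P[X=x]\le2^{-N/3}\zeta^{|Ax|}.\tag{13}$$
The gadget now has constant size. Take the largest even $N$ for which the construction has at most $m$ vertices, and pad it with isolated vertices. Then $N=\Theta(m)$.

**The separated sets.** Let $\mathcal L=\{x:|Ax|\le\alpha N\}$. By (13),
$$\mathbb P[X\notin\mathcal L]\le2^N\zeta^{\alpha N}\le2^{-N}.$$

By (11), two elements of $\mathcal L$ are at distance either at most $2\alpha N$ or greater than $aN$. Since $4\alpha<a$, being within distance $2\alpha N$ is an equivalence relation on $\mathcal L$. By (13), each class has probability at most $2^{N/12-N/3}=2^{-N/4}$.

Let $B_h$ be the set of configurations for which $X$ lies in class $h$. The gadgets are disjoint, so changing one spin changes at most one coordinate of $X$. The sets $B_h$ are therefore more than $aN$ apart. ∎

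We finish with a propose-test-release mechanism [Dwork and Lei, 2009], in the spirit of the decoding example of De [2012]. Let $D(S)$ be the distance from $S$ to $\bigcup_hB_h$, and let $h(S)$ index a nearest set. Let $P_S$ output $h(S)$ if
$$D(S)+\operatorname{Lap}(1/\epsilon)<aN/4,$$
and output $\perp$ otherwise. Put $B_\perp=\emptyset$.

Since $D$ is $1$-Lipschitz, the test is $\epsilon$-pure. If neighbors $S,S'$ satisfy $h(S)\ne h(S')$, then $D(S)+D(S')+1>aN$, so both distances exceed $aN/2-1$. Each of the two samples then passes the test with probability at most $\frac12e^{-\epsilon(aN/4-1)}$. Hence $P$ is $(\epsilon,e^{-c\epsilon m})$-private for a sufficiently small $c>0$ and large $m$.

By Lemma 3, again for small $c$,
$$\mathbb P_{S\sim\mu,\,h\sim P_S}[S\in B_h]\ge1-2^{-N}-\tfrac12e^{-\epsilon aN/4}\ge1-2e^{-c\epsilon m}.$$

On the other hand, a $c$-pure family satisfies $\widetilde P_S\le e^{cm}\widetilde P_{S_0}$ for any fixed $S_0$. Decreasing $c$ if necessary, we get
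$$\mathbb P_{S\sim\mu,\,h\sim\widetilde P_S}[S\in B_h]\le e^{cm}\sum_h\widetilde P_{S_0}(h)\mu(B_h)\le e^{cm}2^{-N/4}\le e^{-cm}.$$

The difference between these two probabilities is a lower bound on $\operatorname{dist}_\mu(P,\widetilde P)$, and it is at least $1-3e^{-c\epsilon m}$. ∎
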